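# A Sharp Approximation Threshold for Distributed Maximum Link Scheduling with Uniform Power under SINR Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum link scheduling problem, we are given a set $L$ of $m$ wireless links and must choose as many as possible that can transmit together under SINR constraints. For uniform power, fast distributed algorithms are known, but their proven approximation ratios are large constants. We show that the threshold for fast distributed approximation is 2, in the following sense.

Consider links in the plane, with path-loss exponent $\alpha>2$, SINR threshold $\beta>1$, and signals bounded away from the noise limit. Assume that each link knows its identifier, length and orientation. For every fixed $\varepsilon>0$, we give a deterministic $(2+\varepsilon)$-approximation that takes $O(g(L)\log m\log\log m)$ slots, where $g(L)$ is the logarithm of the ratio between the largest and smallest link lengths. It uses half duplex radios, one power level and carrier sensing, and it needs no coordinates. Orientations are unnecessary if $\beta$ is large enough in terms of $\alpha$. In contrast, ratio $2-\varepsilon$ requires $\Omega(m/\log^2m)$ slots, even for $g(L)=1$ and with much stronger radios.

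The factor 2 comes only from nearly tight constraints. Against the best solution with any fixed SINR margin, our algorithm with orientations achieves ratio $1+\varepsilon$ in the same time.

## I. Introduction

The *Maximum Link Scheduling* problem (MaxLSP) asks for a largest subset of a given set of wireless links that can transmit in the same slot. In the physical, or SINR, model, a transmission succeeds if its signal is at least $\beta$ times the sum of the noise and the interference from all other senders. We study the version MaxLSP$^{\rm U}$, in which all data is sent with the same power. It is NP-hard [2], and it has centralized constant factor approximations [3], [4], [5].

Pei and Vullikanti [1] obtained a constant factor by a fast distributed algorithm that runs on the SINR channel itself. Their nodes decode no messages and only compare the sensed power with thresholds. The algorithm takes $O(g(L)\log^3m)$ slots with half duplex radios and fixed power, and $O(g(L)\log m)$ slots with full duplex radios and adaptive power. The approximation ratio proved there exceeds $36\cdot2^\alpha$.

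A schedule is computed once and may then be used for a long time, so the ratio matters at least as much as the running time. How much loss is forced by having to decide quickly over the wireless channel? Do better radios reduce it? We answer both questions.

### A. Contributions

Our model is that of [1], except that the two ends of a link share an identifier and know the link's length exactly. Where stated, a sender also knows the orientation of its link. Section III gives the details.

1. *Ratio $2+\varepsilon$.* If orientations are known, or if $\beta\ge\beta_0(\alpha)$, a deterministic algorithm achieves ratio $2+\varepsilon$ in $O(g(L)\log m\log\log m)$ slots (Theorem 6.1). It uses the weakest radios considered in [1].
2. *A matching lower bound.* Ratio $2-\varepsilon$ requires $\Omega(m/\log^2m)$ slots (Theorem 7.1). This holds with coordinates, shared randomness, full duplex, $O(\log m)$-bit messages and polynomially many equally spaced power levels. The bound remains polynomial when the optimum has size $m^{1/4}$.
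3. *An approximation scheme under a margin.* If orientations are known, then for all fixed $\varepsilon,\delta>0$ the algorithm comes within a factor $1+\varepsilon$ of every solution that is feasible for the threshold $\beta/(1-\delta)$ (Theorem 6.1).
4. *The role of orientation.* Without orientations, and for a small enough constant margin, even ratio $2-\varepsilon$ against this weaker benchmark requires $\Omega(m/\log m)$ slots (Theorem 7.2).

Thus, under the assumptions of item 1, the infimum of the ratios achievable in $\mathrm{poly}(g(L),\log m)$ slots is exactly 2.

### B. Key Challenges and Comparisons between Models

*Comparison between interference models.* In a disk graph, a locally optimal choice blocks only nearby links. In the SINR model, a large group of short links can block a distant long link, although no single member affects it much. A local choice can therefore do harm by containing *more* links than the optimum has in that region. Constant factor analyses can absorb this effect, but we must account for it almost exactly. We show that each surplus link costs the optimum one link, up to lower order terms.

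A second difficulty is that the best solution in a small region may combine links of very different lengths. We show that a constant number of candidates per region suffices at every scale.

*Comparison between distributed computing models.* With unrestricted message passing, a node learns its whole neighborhood in one round, and graphs of bounded growth admit fast approximation schemes [14]. On the SINR channel, two dense clusters can be placed so that each slot conveys only polylogarithmically many bits between them. This is the source of our lower bound.

### C. Organization

Section II reviews related work, and Section III defines the model. Section IV describes the algorithm at a high level. Section V develops two communication primitives, which Section VI uses to implement it. Section VII gives the lower bounds. The longer proofs are in the appendices.

## II. Related Work

The centralized algorithms of [3], [4], [5] were extended to general metrics and oblivious powers in [6], and to power control in [7]. An approximation scheme is known for a simplified model that counts only the nearest interferer [8].

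In the distributed setting, Dinitz [9] and Ásgeirsson and Mitra [10] use no-regret learning. The latter obtain a constant ratio, on average over time, after $O((m/OPT)^2\log m)$ rounds. Logarithmic approximations for scheduling *all* links appear in [11], [12]. The closest work to ours is [1], whose use of carrier sensing follows Scheideler, Richa and Santi [21]. We know of no earlier result that determines the best ratio attainable in polylogarithmic time.

We borrow several ideas.

- Growing a ball until its optimum stabilizes comes from approximation schemes for unit disk graphs and graphs of bounded growth [13], [14]. See [15] for packing objects of different sizes.
- Charging a selected link to the nearest links of the optimum appears, with a constant factor loss, in [1], building on [3], [4], [5].
- Lemma 4.1 is a form of signal strengthening [4]. The general partition theorem of [16] would give 3 in place of our 2.
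- Cover-free families [17] are a standard tool for learning neighborhoods in beeping networks; see, for example, [18].
- Our ruling algorithm combines elimination by identifier bits [19] with doubling radii [20].

## III. Preliminaries and Definitions

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $x_u,\ y_u$ | sender and receiver of link $u$ | $\alpha$ | path-loss exponent |
| $d_u$ | length of $u$ | $\beta$ | SINR threshold |
| $\rho_u$ | guard radius of $u$ | $\kappa$ | $\beta^{-1/\alpha}$ |
| $A$ | affectance | $N$ | background noise |

All nodes lie in the Euclidean plane. Each link has its own two nodes, but positions may coincide. The location of a link means the location of its sender, and we write $|uv|=d(x_u,x_v)$. Lengths lie in $[d_{\min},d_{\max}]$, and the *link diversity* is $g(L)=\max\{1,\lceil\log_2(d_{\max}/d_{\min})\rceil\}$.

**Wireless Interference.** The constants $\alpha>2$, $\beta>1$ and $\phi>0$ are fixed, and the common power is normalized to 1. As in [1], every link satisfies $d_u^{-\alpha}\ge(1+\phi)\beta N$. Define
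$$\rho(d)=\Big(\frac1{\beta d^\alpha}-N\Big)^{-1/\alpha},\qquad \rho_u=\rho(d_u).$$
Then $d_u/\kappa\le\rho_u\le(1+1/\phi)^{1/\alpha}d_u/\kappa$. The *affectance* of $v$ on $u\neq v$ is
$$A(v,u)=\big(\rho_u/d(x_v,y_u)\big)^\alpha .$$
We set $A(u,u)=0$ and $A(T,u)=\sum_{v\in T}A(v,u)$. A set $T$ satisfies the SINR constraints exactly when $A(T,u)\le1$ for all $u\in T$. We then call it *independent*.

**The Maximum Link Scheduling Problem.** Let $OPT(L)$ be the largest size of an independent subset of $L$. A set $T$ has *margin* $\delta$ if $A(T,u)\le1-\delta$ for all $u\in T$. Every set that is independent for the threshold $\beta/(1-\delta)$ has margin $\delta$. Let $OPT_\delta(L)$ be the largest size of a subset with margin $\delta$.

**Distributed Computing Model.** Time is divided into synchronized slots. All nodes know $\alpha,\beta,\phi,N,d_{\min},d_{\max}$ and a polynomial upper bound on the number of links, which we also call $m$. The two nodes of a link know its length and its unique $O(\log m)$-bit identifier.

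In each slot, a node $z$ either transmits with power 1 or senses. If it senses, it chooses a threshold $t$ and learns whether $\sum_w d(w,z)^{-\alpha}\ge t$, where the sum is over the transmitting nodes. (We have subtracted the known noise.) At the end, both nodes of each link must know whether it was selected.

We say that *orientations are known* if each sender knows the direction of its link relative to a common axis.

**Ruling.** An $(\omega_1,\omega_2)$-*ruling* of a node set $W$ is a subset whose nodes are pairwise at least $\omega_1$ apart, and which has a node within distance $\omega_2$ of every node of $W$.

**Proposition 3.1 (Packing).**

(a) *Suppose a multiset $W$ has at most $D$ points in every disk of radius $s$. Then for every point $z$ and every $r\ge s$,*
$$\sum_{w\in W:\ d(w,z)\ge r}d(w,z)^{-\alpha}\le C_\alpha D\,s^{-2}r^{2-\alpha}.$$

(b) *Distinct links $u,v$ of an independent set satisfy $d(x_v,y_u)\ge\rho_u$ and*
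$$(1-\kappa)\,d(x_v,y_u)\le|uv|\le2\,d(x_v,y_u).$$

(c) *If an independent set $T$ lies in a disk of radius $r$, then $\sum_{u\in T}\min\{\rho_u,r\}^2\le9r^2/(1-\kappa)^2$.*

*Proof.* For (a), there are $O(D4^ir^2/s^2)$ points at distance in $[2^ir,2^{i+1}r)$, and the resulting series converges because $\alpha>2$. Part (b) follows from $A(v,u)\le1$ and $d_u\le\kappa\rho_u$. By (b), the disks of radius $(1-\kappa)\min\{\rho_u,r\}/2$ around the senders have disjoint interiors. They lie in a disk of radius $3r/2$, which gives (c). ∎

## IV. Distributed Algorithm: Overview

This section presents the algorithm without its implementation on the channel. All proofs are in Appendix A.

### A. Reduction to Solutions with a Margin

The only place where we lose a factor 2 is the following lemma.

**Lemma 4.1 (Halving).** *There is a constant $c_\alpha>0$ such that $OPT_{\delta_0}(L)\ge OPT(L)/2$ for $\delta_0=c_\alpha(1-\kappa)^\alpha$.*

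From now on we fix $\varepsilon,\delta\in(0,1)$ and approximate $OPT_\delta(L)$.

### B. Additional Definitions

**Constants.** We choose the following constants in order. None depends on the instance.

1. Choose $\eta\in(0,1/10)$ so small that $\gamma=\big(\frac{1+\eta}{1-\eta}\big)^\alpha$ satisfies
$$\gamma(1-\delta)+\eta\le1-2\eta.\tag{1}$$

2. For $\theta\in(0,1)$, let $M=\lceil\theta^{-(\alpha+2)/2}\rceil$. Let $H=10\nu+3$, where $\nu$ is the least positive integer with $(1+\varepsilon)^\nu\ge C_1(10\nu+3)^2M$. Here $C_1$ is the integer from Lemma 4.2, which depends only on $\beta$. Since $H$ grows logarithmically in $1/\theta$, the four quantities
$$M\theta^\alpha,\qquad H^2\theta^{-2}/M,\qquad H^2M^{2/\alpha-1},\qquad\theta^{\alpha-2}\tag{2}$$
tend to 0 with $\theta$. Fix $\theta$ so that each is at most a sufficiently small multiple of $\varepsilon\eta^3$.

3. Let $K=C_1H^2M+1$ and $\xi=\eta/(2K(K+1))$. For $0\le i\le K$, let $\tau_i=1-2\eta+i\eta/K$.

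4. Choose an integer $G$ with $(1-\kappa)\theta2^G>16$ and
$$K(2^G-15)^{-\alpha}\le\frac{\eta}{2K},\qquad\Big(1-\frac8{\theta2^G}\Big)^{-\alpha}\le1+\frac\eta{2K}.\tag{3}$$
Let $k_0=G(K^2+1)$.

**Scales.** Let $R_j=2^jR_0$. We choose $R_0$ and $J=O(g(L))$ so that $\theta R_0<\rho_u\le\theta R_J$ for every link $u$. Let $M_j=M$ for $j<J$, and let $M_J=1$.

**Pool and Estimates.** The algorithm maintains a solution $S$ and a *pool* of candidates. An *estimate* of a number $a$ is a value $\hat a\in[a,\infty]$ such that $\hat a\le a+\xi$ whenever $a\le1$.

When $u$ enters the pool, its *background* $b_u$ is defined as the current value of $A(S,u)$, and an estimate $\hat b_u$ is fixed. When distinct links $u,v$ are first in the pool together, an estimate $\hat A(v,u)$ is fixed. These values never change afterwards.

A set $T$ of pool links is *$\tau$-admissible* if
$$\hat b_u+\sum_{v\in T\setminus\{u\}}\hat A(v,u)\le\tau\qquad\text{for all }u\in T.$$
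It is *admissible* if it is $\tau_K$-admissible. Admissible sets are independent, and their subsets are admissible.

### C. High-level Description of the Distributed Algorithm

The algorithm sweeps from small scales to large ones. Until the last stage, it selects links in a region only when it can select at least $M$ at once. In other regions it keeps a few small solutions for later use. Below, $c_0>0$ is the constant from Lemma 5.2.

> **Algorithm 1.** Initially $S$ and the pool are empty, and every link is *waiting*. For $j=1,\dots,J$, perform *stage* $j$:
>
> 1. **Entry.** Every waiting link with $\rho_u\le\theta R_j$ stops waiting and enters the pool.
> 2. **Centers.** Compute a $(c_0R_j,R_j)$-ruling of the senders in the pool, and call its nodes *centers*. For each center $c$ and each integer $1\le h<H$, fix a *zone* $Z_h(c)$. This is a set containing all links within $hR_j$ of $c$ and only links within $(h+1)R_j$ of $c$.
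> 3. **Selection.** Process the centers in any order. For center $c$, let $\mu_h$ be the largest size of an admissible set of current pool links in $Z_h(c)$. If $\mu_2\ge M_j$, then:
>    - find the least $h\in\{2,12,22,\dots\}$ with $\mu_{h+10}\le(1+\varepsilon)\mu_h$;
>    - add to $S$ a set attaining $\mu_h$, called a *batch* with center $c$, index $h$ and scale $R_j$;
>    - remove all links of $Z_{h+4}(c)$ from the pool and from the waiting links.
> 4. **Marking.** For each $i\le K$, each center $c$ marks one $\tau_i$-admissible set of $i$ pool links in $Z_4(c)$, if there is one.
> 5. **Cleanup.** Every pool link that neither entered nor was marked in stages $j-k_0+1,\dots,j$ leaves the pool.
>
> Return $S$.

"During stage $j$" means between the end of step 1 and the start of step 5.

**Lemma 4.2 (Sparsity).** *During stage $j$, an admissible set of pool links in a disk of radius $rR_j$, where $r\ge1$, has at most $C_1r^2M$ links. The search in step 3 ends with $h+11\le H$. After step 3 of stage $J$, the pool has no nonempty admissible subset.*

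**Lemma 4.3 (Correctness).** *The set $S$ is independent.*

The next lemma shows that the cleanup loses nothing essential. Call a link *safe* if, for every batch selected so far, with center $c$, index $h$ and scale $R$, its distance from $c$ exceeds $(h+9)R$. A safe link has not been removed by step 3, although step 5 may have dropped it.

**Lemma 4.4 (Representation).** *At any time during stage $j$, let $T$ be a set of $i$ safe links, where $1\le i\le K$. Suppose that $\rho_u\le\theta R_j$ and $b_u+A(T,u)\le\tau_0$ for all $u\in T$. Then the pool contains a $\tau_i$-admissible set of $i$ links, each within $R_j$ of a link of $T$.*

**Theorem 4.5 (Approximation Ratio).** *Algorithm 1 returns a set with $OPT_\delta(L)\le(1+3\varepsilon)|S|$.*

## V. Distributed Algorithm: Local Broadcast and Ruling

Call a node set *sparse at scale $R$* if every disk of radius $R$ contains at most a known constant number of its nodes. Such a set is also sparse at every constant multiple of $R$. Both primitives below are deterministic and half duplex. Their proofs are in Appendix B.

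**Lemma 5.1 (Local Broadcast).** *Let $W$ be sparse at scale $R$, and let its nodes hold distinct words of $O(\log m)$ bits. Fix $\sigma\in(0,1]$, and let every node $z$ of the network choose a range $r_z\le R$. In $O(\log m)$ slots, each $z$ obtains a list that contains the words of all nodes of $W\setminus\{z\}$ within distance $r_z$, and only words of nodes of $W$ within distance $(1+\sigma)r_z$.*

**Lemma 5.2 (Ruling).** *There is a constant $c_0=c_0(\alpha)>0$ such that a $(c_0\omega,\omega)$-ruling of any set $W$ of senders can be computed in $O(\log m\log\log m)$ slots. If $W$ is sparse at scale $\omega$, then $O(\log m)$ slots suffice.*

## VI. Distributed Implementation with Non-adaptive Uniform Transmission Power

**Theorem 6.1 (Performance).** *Fix $\varepsilon,\delta\in(0,1)$. In the model of Section III, a deterministic algorithm computes an independent set $S$ in $O(g(L)\log m\log\log m)$ slots with the following guarantees.*

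1. *If orientations are known, or if $\beta\ge(12\alpha/\delta)^\alpha$, then $|S|\ge OPT_\delta(L)/(1+\varepsilon)$.*
2. *There is a constant $\beta_0(\alpha)$ such that, if orientations are known or $\beta\ge\beta_0(\alpha)$, a suitable choice of the algorithm's parameters gives $|S|\ge OPT(L)/(2+\varepsilon)$.*

*The constant in the running time depends on $\alpha,\beta,\phi,\varepsilon,\delta$.*

We first remove near-duplicate links. The following lemma is proved in Appendix C.

**Lemma 6.2 (Thinning).** *Under the assumptions of Theorem 6.1(1), the senders can choose $L'\subseteq L$ in $O(g(L)\log m\log\log m)$ slots so that $OPT_{\delta/2}(L')\ge OPT_\delta(L)$. Moreover, for every $r$, the senders of the links of $L'$ with $r/2<\rho_u\le r$ are sparse at scale $r$.*

*Proof of Theorem 6.1.* Run Algorithm 1 on $L'$ with parameters $\varepsilon/3$ and $\delta/2$. Lemma 4.3 and Theorem 4.5 give independence and guarantee (1). For (2), apply (1) with $\varepsilon/2$ and $\delta_0$, and use Lemma 4.1. The condition on $\beta$ becomes $12\alpha\kappa\le c_\alpha(1-\kappa)^\alpha$, which holds for all $\beta\ge\beta_0(\alpha)$.

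It remains to implement stage $j$ in $O(\log m)$ slots. Every pool link entered or was marked in one of the stages $j-k_0,\dots,j$. The links entering in each of these stages are sparse at scale $R_j$ by Lemma 6.2. So are the marked links, because the centers of stage $j'$ are $c_0R_{j'}$ apart and each marks at most $K^2$ links within $5R_{j'}$.

Pool links have length at most $R_j$, so their senders and receivers together are sparse at scale $R_j$. They can therefore use Lemma 5.1 with any range $O(R_j)$. Each word includes the link's identifier and a bit distinguishing sender from receiver.

**Distributed Implementation: 1st Step.** Pool senders broadcast their identifiers, with a bit indicating whether they have just entered. This also tells each receiver whether its link is in the pool.

Next, the senders of $S$ transmit for $O(1/\xi)$ slots. Each entering receiver $y_u$ tests the thresholds $i\xi\rho_u^{-\alpha}$ for $i=1,\dots,\lceil1/\xi\rceil+1$ and obtains $\hat b_u$.

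The pool senders then repeat their broadcast for $i=1,\dots,\lceil4/\xi\rceil$, with $(1+\sigma)^\alpha\le1+\xi/4$. In repetition $i$, receiver $y_u$ uses the range $\rho_u(i\xi/2)^{-1/\alpha}$. It hears $v$ if $A(v,u)\ge i\xi/2$, and only if $(1+\xi/4)A(v,u)\ge i\xi/2$.

If $u$ or $v$ has just entered, $y_u$ sets $\hat A(v,u)=i\xi/2$ for the first $i$ in which it does not hear $v$. If it always hears $v$, it sets $\hat A(v,u)=\infty$. This is a valid estimate. It equals the default value $\xi/2$ for all but $O(1)$ current pool links $v$, so the receiver's current table has $O(\log m)$ bits.

**Distributed Implementation: 2nd Step.** Compute the centers by the sparse case of Lemma 5.2. The centers broadcast their identifiers $H-1$ times with $\sigma=1/H$. In repetition $h$, every sender, including the waiting ones, uses range $hR_j$. Its link belongs to $Z_h(c)$ if it hears $c$ or is $c$.

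**Distributed Implementation: 3rd Step.** Color the centers so that centers of the same color are at least $3HR_j$ apart. To do so, repeatedly give a new color to a $(3HR_j,3HR_j/c_0)$-ruling of the uncolored centers. While a center is uncolored, each repetition colors one of the $O(1)$ centers within $3HR_j/c_0$ of it. Hence $O(1)$ repetitions suffice.

Process the colors one at a time. Centers of the same color have disjoint zones, so they can act simultaneously. Pool senders broadcast their zone memberships, and pool receivers broadcast their tables. Each center of the current color finds its batch by exhaustive search among $O(1)$ links. It broadcasts its index $h$ and the identifiers in the batch. Every sender then knows whether it is selected or removed, and the selected senders and remaining pool senders notify their receivers.

**Distributed Implementation: 4th and 5th Steps.** One more such exchange performs the marking. A center keeps its role for the whole stage, even if its own link has been removed. The cleanup needs no communication.

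Each stage thus uses $O(1)$ calls to primitives that take $O(\log m)$ slots. ∎

## VII. Lower Bounds with Adaptive Transmission Power

The lower bounds hold in a *strong model*, which adds the following capabilities.

- Nodes share random bits, and radios are full duplex.
- In each slot, a node may use any power in $\{0,P_0,2P_0,\dots,pP_0\}$, where $P_0$ is arbitrary and $p\le m^{O(1)}$.
- In each slot, a node may test $m^{O(1)}$ arbitrary real thresholds.
- A transmission may carry an $O(\log m)$-bit message, which is decoded wherever its SINR is at least $\beta$.

An output that is not independent counts as having size 0. Both proofs are in Appendix D.

**Theorem 7.1 (Approximation Threshold).** *Fix $\varepsilon\in(0,1)$, and let $m$ be a multiple of $2k$. Consider instances of $m$ links on a line with $g(L)=1$ and $k\le OPT(L)\le2k$. Any algorithm in the strong model with $\mathbb E|S|\ge OPT(L)/(2-\varepsilon)$ on all these instances needs $\Omega(m/(k^2\log^2m))$ slots. This holds even if each node knows the coordinates of both ends of its link.*

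The optimal solutions in the hard instances have exponentially small margins. Theorem 6.1 shows that the margins must tend to 0. Without orientations, a constant margin no longer suffices to make the problem easy.

**Theorem 7.2 (Need for Orientations).** *There is a constant $\delta_1=\delta_1(\alpha,\beta,\phi)>0$ with the following property. Fix $\varepsilon\in(0,1)$, and suppose that each node knows its own position but orientations are not known. Any algorithm in the strong model with $\mathbb E|S|\ge OPT_{\delta_1}(L)/(2-\varepsilon)$ needs $\Omega(m/\log m)$ slots, even if all links have the same length.*

## VIII. Conclusion

For uniform power in the plane, with known orientations or a large enough SINR threshold, fast distributed algorithms can approach ratio 2 and cannot beat it. Half duplex carrier sensing at one power level suffices, and the capabilities of the strong model do not improve the ratio.

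Our running time has a very large dependence on $\varepsilon$ and $\delta$, which we have not tried to reduce. We leave open the threshold for small $\beta$ without orientations, and whether ratio $2+\varepsilon$ can be reached in time independent of $g(L)$ and polylogarithmic in $m$.

## Appendix A. Appendix to Section IV

In this appendix, the constants hidden by $O(\cdot)$ depend only on $\alpha$ and $\beta$.

### A. Proof of Lemma 4.1

Start with a largest independent set. Repeatedly take out two links with the closest senders and call them partners. Keep one of them and discard the other. If one link is left over, keep it. Let $U$ be the kept links and $V$ the discarded ones, so that $|U|\ge OPT(L)/2$.

Fix $u\in U$. Suppose $v\in U\setminus\{u\}$ was paired with $v'$ while $u$ was still present. Then $|vv'|\le|uv|$, so $|uv|^{-\alpha}\le2^\alpha|uv'|^{-\alpha}$.

If there are any other links in $U\setminus\{u\}$, then $u$ has a partner $u'$, and they were all present when this pair was taken out. They are therefore at least $|uu'|$ from $u$ and from each other. By Proposition 3.1(a), the sum of $|uv|^{-\alpha}$ over them is at most $|uu'|^{-\alpha}$ times a constant depending on $\alpha$.

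Adding the two bounds and applying Proposition 3.1(b) gives
$$A(U,u)\le C'_\alpha(1-\kappa)^{-\alpha}A(V,u).$$
Since $A(U,u)+A(V,u)\le1$, it follows that $A(U,u)\le1-(1-\kappa)^\alpha/(C'_\alpha+1)$. ∎

### B. Proof of Lemma 4.2

We use induction on $j$, proving also the following statement.

$(*)$ After step 3 of stage $j$, no disk of radius $R_j/2$ contains an admissible set of $M_j$ pool links.

Take an admissible set in a disk of radius $rR_j$ during stage $j$. Cover the disk by $O(r^2)$ disks of radius $R_{j-1}/2$. By $(*)$ for stage $j-1$, the set has $O(r^2M)$ links that entered earlier; for $j=1$ there are none. Its other links have $\rho_u>\theta R_j/2$, so there are $O(r^2\theta^{-2})$ of them by Proposition 3.1(c). Since $\theta^{-2}\le M$, the first claim holds with $C_1$ depending only on $\beta$.

If the search in step 3 failed for $h=2,12,\dots,10\nu-8$, then
$$\mu_{H-1}>(1+\varepsilon)^\nu\ge C_1H^2M,$$
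contradicting the first claim. Hence $h+11\le H$.

Now suppose a set violates $(*)$. One of its links is within $R_j$ of a center $c$, so the whole set lies in $Z_2(c)$. It was in the pool when $c$ was processed. Thus $c$ selected a batch and removed the set, a contradiction. The last claim of the lemma is $(*)$ for $j=J$. ∎

### C. Proof of Lemma 4.3

Let $u\in S$ have entered in stage $j$. The batches of earlier stages contribute $b_u$ to its affectance. Together with the batch containing $u$, they contribute at most $\tau_K=1-\eta$. Let $S'$ be the union of the remaining batches.

Any two batches from stages at least $j$ are more than $3R_j$ apart. Indeed, the earlier one has some scale $R\ge R_j$ and lies within $(h+1)R$ of its center, and all links within $(h+4)R$ of that center were removed. Hence every sender of $S'$ is at least $2R_j$ from $y_u$, and a disk of radius $R_j$ meets at most one batch of $S'$.

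Consider the links of that batch in the disk. Those that had entered by stage $j$ formed an admissible set of pool links in that stage, so there are at most $C_1M$ of them. The others have guard radius above $\theta R_j$, so there are $O(\theta^{-2})=O(M)$ of them. Proposition 3.1(a) and (2) now give
$$A(S',u)=O(M\rho_u^\alpha R_j^{-\alpha})=O(M\theta^\alpha)\le\eta.\qquad∎$$

### D. Proof of Lemma 4.4

We use induction on $j$. If $j\le k_0$, then $T$ itself is in the pool. It is $\tau_1$-admissible because $(K+1)\xi\le\eta/(2K)$.

*Finding a gap in the scales.* Let $j>k_0$, and consider the values $j'=j-Gq$ for $q=1,\dots,K^2+1$. Exclude $j'$ if a link of $T$ entered in a stage in $(j',j'+G]$, or if two links of $T$ are at a distance in $(R_{j'},R_{j'+G}]$. Each link and each pair excludes at most one value, so some $j'$ remains. Put $R=R_{j'}$.

Call a link of $T$ *old* if it entered by stage $j'$, and *young* otherwise. Every distance in $T$ is at most $R$ or more than $2^GR$. So the old links split into groups of diameter at most $R$ that are more than $2^GR$ apart.

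A young link has $\rho_u>\theta2^GR$. By Proposition 3.1(b), its distance from every other link of $T$ exceeds $R$, and therefore exceeds $2^GR$.

*Replacing a group.* Apply the induction hypothesis to a group $U$ at the marking step of stage $j'$. It gives a $\tau_{|U|}$-admissible set of $|U|$ pool links, each within $R$ of $U$. This set has diameter at most $3R$. Let $c$ be a center within $R$ of one of its links. Then the set lies in $Z_4(c)$.

Consequently, $c$ marked a $\tau_{|U|}$-admissible set $U^*$ of size $|U|$ within $5R$ of $c$. Since $c$ is within $2R$ of some $u_0\in U$, all of $U^*$ is within $7R$ of $u_0$, and within $8R$ of every link of $U$.

The set $U^*$ is still in the pool. Step 5 has not dropped it, because $j-j'\le k_0$. A later batch has scale $R'\ge2R$ and removes only links within $(h+5)R'$ of its center. The safe link $u_0$ is more than $(h+9)R'$ from that center, and $4R'>7R$.

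*Assembling the set.* Let $T^*$ consist of the young links and the sets $U^*$. The young links are still in the pool, since they are safe and entered after stage $j'$. Different parts of $T^*$ are more than $(2^G-14)R$ apart, so $|T^*|=i$. Each link of $T^*$ is within $7R\le R_j$ of $T$.

If $T$ is a single group, we are done. Otherwise every group has $|U|\le i-1$, and we check the two kinds of links.

- A link $u\in U^*$ has $d_u\le\rho_u\le R$. By (3), the links outside $U^*$ add at most $K((2^G-15)^{-\alpha}+\xi)\le\eta/K$ to its estimated load. The total is at most $\tau_i$.
- For a young link $u$, every other sender of $T$ is at least $\rho_u>\theta2^GR$ from $y_u$. Passing from $T$ to $T^*$ moves each sender by at most $8R$. By (3), $b_u+A(T^*,u)\le\tau_0+\eta/(2K)$. The estimates add at most $\eta/(2K)$, so the total is at most $\tau_1\le\tau_i$. ∎

### E. Proof of Theorem 4.5

Let $\mathcal O$ be a largest set with margin $\delta$. As batches are selected, we maintain disjoint subsets $\mathcal O_{\rm live}$ and $\mathcal O_{\rm paid}$ of $\mathcal O$, and a charge $e(u)$ on each link. Initially all links of $\mathcal O$ are live and all charges are 0. The invariant is that every live link $u$ is safe, has $e(u)<1$, and satisfies
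$$A(S,u)\le\gamma A(\mathcal O_{\rm paid},u)+\eta\,e(u).\tag{4}$$

Let $T$ be a set of live links that have already entered, and let $u\in T$. Since $b_u\le A(S,u)$, inequalities (1) and (4) give
$$b_u+A(T,u)\le\gamma A(\mathcal O,u)+\eta\le\tau_0.$$
So Lemma 4.4 applies to every such $T$ with $1\le|T|\le K$.

Consider the selection of a batch $B$ in stage $j$, with center $c$, index $h$, scale $R$ and size $s=\mu_h$.

*Nearby links.* Let $Y$ be the set of live links within $(h+9)R$ of $c$. At most $\mu_{h+10}\le(1+\varepsilon)s$ of them have $\rho_u\le\theta R$. Otherwise, apply Lemma 4.4 to $\mu_{h+10}+1\le K$ of them, just before the selection. This gives an admissible set of that size in $Z_{h+10}(c)$, which is impossible.

If $j=J$, then $Y$ has no other links. If $j<J$, Proposition 3.1(c) and (2) bound their number by $O(H^2\theta^{-2})\le\varepsilon M\le\varepsilon s$. In both cases,
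$$|Y|\le(1+2\varepsilon)s.$$

*The exchange.* Move the $\max\{s,|Y|\}$ live links nearest to $c$ into $\mathcal O_{\rm paid}$, and call this set $B'$. It contains $Y$, so all remaining live links are safe. If there are too few live links, move them all; the invariant is then vacuous and no charges are needed.

Let $\lambda$ be the larger of $(h+9)R$ and the greatest distance from $c$ to a link of $B'$. Both $B$ and $B'$ lie within $\lambda$ of $c$, while every remaining live link is at least $\lambda$ from $c$.

Suppose a live link $u$ has $d(y_u,c)\ge\lambda/\eta$. Then $A(v,u)\le\gamma A(w,u)$ for all $v\in B$ and $w\in B'$. Since $|B'|\ge|B|$, we get $A(B,u)\le\gamma A(B',u)$, and (4) is preserved.

Call the other live links *near*. Add $\min\{1,A(B,u)/\eta\}$ to the charge of each near link $u$, and discard it from $\mathcal O_{\rm live}$ if its charge reaches 1. This restores the invariant. We claim that the total added charge is at most $\varepsilon s$.

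*Charges when $j<J$.* The batch lies within $(h+1)R\le(1-8/H)\lambda$ of $c$. So if $\rho_u\le\lambda/H$, every sender of $B$ is at least $\lambda/H$ from $y_u$. The charge added to $u$ is therefore at most
$$\min\Big\{1,\ \frac s\eta\Big(\frac{H\rho_u}\lambda\Big)^\alpha\Big\}\le\Big(\frac s\eta\Big)^{2/\alpha}\frac{H^2\rho_u^2}{\lambda^2}.$$
This bound also holds when $\rho_u>\lambda/H$, since the minimum is then 1.

Take any $w\in B'$. A near link $u$ has $\rho_u\le d(x_w,y_u)\le2\lambda/\eta$, and so lies within $3\lambda/\eta$ of $c$. By Proposition 3.1(c), the near links satisfy $\sum\rho_u^2=O(\lambda^2/\eta^2)$. The total charge is thus $O(\eta^{-3}H^2s^{2/\alpha})$. By (2) and $s\ge M$, this is at most $\varepsilon s$.

*Charges when $j=J$.* Now every link has $\rho_u\le\theta R$. For $v\in B$, every live link $u$ has $|uv|\ge8R$, and hence $d(x_v,y_u)\ge|uv|/2$. Applying Proposition 3.1(c) to dyadic annuli around $x_v$ gives
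$$\sum_{u\ \rm live}A(v,u)\le\sum_{i\ge0}(\theta R)^{\alpha-2}\,O\big((2^iR)^{2-\alpha}\big)=O(\theta^{\alpha-2}).$$
The total charge is $O(s\theta^{\alpha-2}/\eta)\le\varepsilon s$. This proves the claim.

*Counting.* No link is live after step 3 of stage $J$. Otherwise Lemma 4.4 would give an admissible singleton in the pool, contrary to Lemma 4.2. At most $(1+2\varepsilon)|S|$ links were paid. Each discarded link has charge at least 1, so at most $\varepsilon|S|$ links were discarded. Hence $|\mathcal O|\le(1+3\varepsilon)|S|$. ∎

## Appendix B. Appendix to Section V

We use *$q$-cover-free families* [17]. For all $q$ and $\ell$, one can assign to each $\ell$-bit word a subset of $O(q^2\ell)$ slots so that no word's set is contained in the union of the sets of at most $q$ other words.

### A. Proof of Lemma 5.1

By Proposition 3.1(a), there is a constant $\Lambda\ge1$ such that the nodes of $W$ farther than $\Lambda R$ from any point contribute less than $(1-(1+\sigma)^{-\alpha})R^{-\alpha}$ to the power there. Let the constant $q$ bound the number of nodes of $W$ in a disk of radius $\Lambda R$, and fix a $q$-cover-free family.

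Each node of $W$ transmits in the slots of its word. Whenever a node $z$ is not transmitting, it senses with threshold $r_z^{-\alpha}$. It lists a word other than its own if the test was positive in every slot of that word in which it sensed. The words of all other nodes of $W$ within $r_z$ are clearly listed.

Conversely, take a listed word. In one of its slots, no node within $\Lambda R$ of $z$ that holds a different word transmits. In particular, $z$ senses in that slot, and its test is positive. The distant nodes cannot account for this alone. So the word has a holder within $\Lambda R$, whose contribution is at least
$$r_z^{-\alpha}-(1-(1+\sigma)^{-\alpha})R^{-\alpha}\ge((1+\sigma)r_z)^{-\alpha}.\qquad∎$$

### B. Proof of Lemma 5.2

*Sparse sets.* Let $s=c'\omega$ for a small constant $c'=c'(\alpha)$. By Lemma 5.1, each node of $W$ learns a list of at most $q=O(1)$ identifiers, including those of all other nodes of $W$ within $s$. Using a $q$-cover-free family, it picks a slot of its own identifier that belongs to no listed identifier. Nodes within $s$ of each other pick different slots.

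Now run through the slots. Before its own slot, a node senses with threshold $s^{-\alpha}$ and retires if a test is positive. If it has not retired, it transmits in its slot and joins the ruling.

The nodes that join are more than $s$ apart. By Proposition 3.1(a), those farther than $\omega$ from a point contribute $O(c'^{\,\alpha-2})s^{-\alpha}<s^{-\alpha}$ there. So every retired node has a ruling node within $\omega$.

*Arbitrary sets.* Let identifiers have $\ell=O(\log m)$ bits. An *$r$-pass* uses one slot per bit. Surviving nodes with bit 1 transmit, and surviving nodes with bit 0 retire if they sense at least $r^{-\alpha}$. Any two survivors of the pass differ in some bit, so they are more than $r$ apart.

Suppose the transmitters farther than $\lambda$ from a node always contribute less than $r^{-\alpha}$. Then every retiring node is within $\lambda$ of a node that survives that slot. Hence every participant is within $\ell\lambda$ of a survivor of the pass.

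For the first pass, this condition holds with $r_1=\lambda(2m)^{-1/\alpha}$. After an $r_i$-pass, Proposition 3.1(a) shows that it holds with $r_{i+1}$ defined by
$$\lambda/r_{i+1}=C(\lambda/r_i)^{2/\alpha},$$
for a suitable constant $C=C(\alpha)\ge1$. Since $2/\alpha<1$, we reach $\lambda/r_n=O(1)$ after $n=O(\log\log m)$ passes. Choose $\lambda=\omega/(2\ell n)$. The survivors are then sparse at scale $\lambda$ and cover $W$ within distance $\omega/2$.

Finally, apply the sparse procedure with radii $2^{-i}\omega$ for $i=\lceil\log_2(\omega/\lambda)\rceil,\dots,2$, each time to the previous output. Each output is sparse at the next radius, and the radii sum to at most $\omega/2$. This takes $O(\log\log m)$ calls and yields a $(c'\omega/4,\omega)$-ruling. Set $c_0=c'/4$. ∎

## Appendix C. Appendix to Section VI

### Proof of Lemma 6.2

Let $\zeta>0$ be a small constant. Two links have the same *type* if they have the same value $i=\lfloor\log_{1+\zeta}\rho_u\rfloor$ and, when orientations are known, their directions lie in the same one of $\lceil2\pi/\zeta\rceil$ equal sectors. There are $O(g(L))$ types.

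For each type in turn, compute a ruling of its senders by Lemma 5.2, with $\omega=\zeta(1+\zeta)^i$. Let $L'$ consist of the chosen links. The time bound and the sparsity claim follow at once.

Let $\mathcal O\subseteq L$ have margin $\delta$. Map each $u\in\mathcal O$ to a link $u'\in L'$ of the same type with $|uu'|\le\zeta\rho_u$. By Proposition 3.1(b), this map is injective if $\zeta<(1-\kappa)/2$. Also, distinct $u,v\in\mathcal O$ satisfy
$$d(x_v,y_u)\ge\max\{\rho_u,\ (1-\kappa)\rho_v/2\}.\tag{5}$$
The guard radii of $u$ and $u'$ differ by a factor of at most $1+\zeta$. So do their lengths, because $d_u^{-\alpha}=\beta(\rho_u^{-\alpha}+N)$.

If orientations are known, then $d(y_u,y_{u'})\le4\zeta\rho_u$. By (5), $A(v',u')\le(1+O(\zeta))A(v,u)$.

Otherwise $\kappa\le\delta/(12\alpha)$, and $d(y_u,y_{u'})\le(\zeta+3\kappa)\rho_u$. The bound on $A(v',u')$ then has an additional factor $(1-3\kappa)^{-\alpha}\le(1-\delta/4)^{-1}$.

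In both cases, the image of $\mathcal O$ has margin $\delta/2$ when $\zeta$ is small enough. ∎

## Appendix D. Appendix to Section VII

We use two results on two-party protocols with public coins.

- Deciding whether $X,Y\subseteq\{1,\dots,n\}$ intersect, with error at most $1/3$, requires $\Omega(n)$ bits [22].
- Two $b$-bit integers can be compared with error $\pi$ using $O(\log(b/\pi))$ bits [23].

### A. Proof of Theorem 7.1

Let $n=m/(2k)$, and let Alice and Bob hold $X,Y\subseteq\{1,\dots,n\}$. They pad their sets to size $n$, using elements of $\{n+1,\dots,2n\}$ and $\{2n+1,\dots,3n\}$, respectively.

*The instance.* Fix a length $d$ that satisfies the noise condition, and let $w_0=\rho(d)-d>0$. Let $\Gamma=C(p+1)k^{\alpha+1}$ for a large constant $C$, and let $D$ be sufficiently large in terms of all other parameters. For each *gadget* $a=1,\dots,k$, define the offsets $s_{a,i}=d\,\Gamma^{-(3na+i)}$ for $1\le i\le3n$. Place the following links on a line.

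- For $i\in X$, a *left* link has its receiver at $aD$ and its sender at $aD-d+s_{a,i}$.
- For $i\in Y$, a *right* link has its receiver at $aD+w_0$ and its sender at $aD+w_0+d-s_{a,i}$.

All lengths lie in $[d/2,d]$. Two links on the same side of a gadget conflict, since the longer one receives more interference than signal.

Take links on opposite sides of a gadget, with offsets $s$ and $t$. The first tolerates the second exactly when $\rho(d)-t\ge\rho(d-s)$, that is, when
$$t\le\rho(d)-\rho(d-s).$$
On $[d/2,d]$, the derivative $\rho'(x)=(\rho(x)/x)^{\alpha+1}/\beta$ lies between $\beta^{1/\alpha}>1$ and a constant smaller than $\Gamma$. So the inequality holds strictly if $t=s$ and fails if $t\ge\Gamma s$.

Thus two links of a gadget are compatible exactly when they represent a common element of $X$ and $Y$. For large $D$, we have $OPT=2k$ if the sets intersect and $OPT=k$ otherwise.

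*Simulating a slot.* Alice simulates the nodes of the left links, and Bob those of the right links. We show how Alice learns what her nodes observe; the other direction is symmetric.

In each gadget, Bob's nodes form two sites, one of senders and one of receivers. For each site, Bob reports the total transmitted power, and the identity, power and message of a strongest transmitter. This costs $O(k\log m)$ bits. The gains from one site to any node of Alice differ by a factor less than $\beta$, so her nodes cannot decode any other message of Bob.

For each of Bob's $3nk$ potential senders $w$, let $s_w$ be its offset and let $w^0$ be the position it would have with offset 0. Let $P_w\in\{0,\dots,p\}$ be its power level, with $P_w=0$ if it is absent. At a node $z$ of Alice, the only part of the sensed power that she does not know is $P_0F(z)$, where
$$F(z)=\sum_wP_wf_w(z),\qquad f_w(z)=d(w,z)^{-\alpha}-d(w^0,z)^{-\alpha}.$$
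Every threshold test and every decoding condition at $z$ therefore compares $F(z)$ with a number known to Alice.

Fix a gadget $a$, and let $z$ range over Alice's nodes in it. The sign of $f_w(z)$ does not depend on $z$. If $w$ belongs to gadget $a$, then $|f_w(z)|=\Theta(s_w)$. Otherwise $|f_w(z)|$ lies between $\Omega(s_w(kD)^{-\alpha-1})$ and $O(s_wD^{-\alpha-1})$.

List the potential senders of gadget $a$ first and the others afterwards, each part in order of decreasing offset. By the choice of $\Gamma$ and $D$, each $|f_w(z)|$ is at least $p+1$ times the next one. It follows that $F(z)$ is strictly increasing in the lexicographic order of the vector
$$\big(\operatorname{sign}(f_w)\,P_w\big)_w,$$
*simultaneously for all these nodes $z$*.

Each of Alice's $m^{O(1)}$ comparisons in this gadget is thus a cut in one linear order, and she knows where the cuts lie. The players locate Bob's vector among the cuts by binary search. This takes $O(\log m)$ comparisons of $O(m\log m)$-bit integers, each costing $O(\log m)$ bits with error $m^{-4}$. Over all gadgets, a slot costs $O(k\log^2m)$ bits.

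*Deciding disjointness.* Let the algorithm take $T$ slots. We may assume $T\le m$, so the simulation errs with probability $o(1)$. At the end, each player announces, for each gadget, the element of one selected link on their side, if there is one. They accept if two announced elements in a gadget agree. They never accept disjoint inputs.

If the inputs intersect, then $\mathbb E|S|\ge2k/(2-\varepsilon)\ge(1+\varepsilon/2)k$. Since $|S|\le2k$, the output is independent and has more than $k$ links with probability at least $\varepsilon/2$. In that case some gadget has two selected links, and the players accept.

Repeating $O(1/\varepsilon)$ times decides disjointness. Hence $Tk\log^2m=\Omega(n)$, as required. ∎

### B. Proof of Theorem 7.2

Let $n=m-1$ and $X,Y\subseteq\{1,\dots,n\}$. Fix a length $d$ that satisfies the noise condition, and write $\rho=\rho(d)$. Define link $i$ as follows.

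- Its sender is at $(0,0)$ if $i\in X$, and at $(d,d)$ otherwise.
- Its receiver is at $(d,0)$ if $i\in Y$, and at $(0,d)$ otherwise.

Every sender is at distance $d<\rho$ from every receiver. So all these links have length $d$, and no two of them are compatible.

Add a link $f$ from $(0,\rho+d/2)$ to $(d,\rho+d/2)$. It conflicts with every link whose sender is at $(d,d)$ or whose receiver is at $(0,d)$, since the relevant distance is $\rho-d/2$. For $i\in X\cap Y$, both cross distances between $i$ and $f$ are at least $\rho+d/2$. The set $\{i,f\}$ then has margin $1-(1+d/(2\rho))^{-\alpha}$. This is at least a constant $\delta_1>0$, because $\rho/d$ is bounded.

Alice simulates all senders, and Bob simulates all receivers. This is possible because a node's input does not depend on the position of the other end of its link. Each player's nodes occupy three points. For each point, the player reports the total power, and the power and message of a strongest transmitter. This simulates a slot exactly with $O(\log m)$ bits.

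If $X$ and $Y$ intersect, then $OPT_{\delta_1}=2$, so the algorithm returns an independent pair with probability at least $\varepsilon/2$. Alice announces a selected link $i\ne f$, and the players accept if $i\in X\cap Y$. They never accept disjoint inputs, and $O(1/\varepsilon)$ repetitions decide disjointness. Hence the algorithm needs $\Omega(m/\log m)$ slots. ∎
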